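# The Price of Uniform Recovery from Grouped Measurements in Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compressive sensing (CS) guarantee is *nonuniform* if it holds for each fixed signal with high probability, and *uniform* if one draw of the measurements serves all signals. For independently drawn incoherent measurements, the two differ only by logarithmic factors. We study the cost of uniformity when measurements must be taken in groups. First, we prove a transfer theorem with no assumption on the measurement distribution: if $M_0$ measurements stably recover each $K$-sparse signal of length $N$, then $O(M_0^{5/3}\log N)$ measurements stably recover all of them. Second, we show that the cost can exceed every power of $\log N$. We construct an incoherent basis and a grouping for which $O(\log N)$ random groups, comprising $O(K\log^2N)$ measurements, handle any given support, while every selection of $2^{\sqrt{\log_2N}/11}$ groups fails on some $K$-sparse signal. Third, for groups such as lines in a finite Fourier domain, we determine the cost of uniform $\ell_2$ stability up to one logarithm: it is the square root of the group size.

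## I. Introduction

Many acquisition systems cannot select their measurements one at a time. A tomographic scanner collects a whole line of Fourier coefficients at each angle, and a low-rate converter collects a whole comb of time samples. Polak, Duarte and Goeckel [1] modeled such systems by splitting the rows of an orthonormal basis into groups and drawing groups at random. They bounded the resulting penalty on the number of measurements for a fixed support. They left open support-independent guarantees, as well as the treatment of approximately sparse signals and noise.

A device is normally built with one sampling pattern and then used on every signal. For independent incoherent measurements this costs little, because a pattern that works for all sparse signals needs only polylogarithmically more measurements than one that works for a given signal [3]–[5]. If the same were true for groups, it would be enough to analyze one support at a time, as most of the literature does.

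In this work, we show that this principle fails for grouped measurements, and we prove a weaker one that always holds. Theorem 1 converts any stable nonuniform guarantee with $M_0$ measurements into a uniform one at a multiplicative cost of $O(M_0^{2/3}\log N)$. Theorem 2 shows that the cost can reach $\exp(c\sqrt{\log N})$, even if the groups are selected optimally. Theorem 3 gives nearly matching bounds for a natural class of Fourier groups, under a condition that does not involve the support.

Section II reviews the measurement model and earlier work. Section III contains the general upper and lower bounds, and Section IV treats Fourier groups. Section V concludes, and the appendices prove the lemmas.

## II. Background

### A. Compressive Sensing

Let $c\in\mathbb C^N$, $N\ge2$, be the coefficient vector of a signal in an orthonormal basis. We observe $\Phi c$ and compute

$$\hat c\in\arg\min_{c'}\|c'\|_1\quad\text{s.t.}\quad \Phi c'=\Phi c. \tag{1}$$

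We write $c_T$ for the restriction of $c$ to an index set $T$, and $\sigma_K(c)$ for the $\ell_1$ distance from $c$ to the $K$-sparse vectors. The symbol Const denotes positive absolute constants. We use Hoeffding's inequality both with and without replacement [12].

### B. Grouped Incoherent Measurements

Let $A$ be an $N\times N$ unitary matrix with coherence $\mu(A)=\max_{k,j}|A(k,j)|$. Its rows are partitioned into $n=N/g$ groups $G_1,\dots,G_n$ of size $g$. We select $m$ groups uniformly at random and measure with the submatrix $A_\Omega$ formed by their $M=mg$ rows.

For $g=1$, order $N\mu^2(A)K$ measurements suffice up to logarithmic factors, both for a fixed signal [2] and uniformly [3]–[5]. Uniformity can require an additional logarithm [6].

For general $g$, the condition in [1] is

$$M\ge \mathrm{Const}\cdot\gamma(A,T,G)\,\mu^3(A)N^{3/2}|T|\log(N/\delta),$$

for a fixed support $T$ and random signs, with a penalty $\gamma\in[\sqrt g,g]$. Later work removed the random signs [7], [8] or sharpened the penalty [9], still in the nonuniform setting. Uniform guarantees are known for particular models, such as subgaussian sensors [10] and the Radon transform with a number of angles proportional to the sparsity [11].

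### C. Example: Aliasing Groups

We call $G_i$ an *aliasing group* if $A_{G_i}$ has the same row space as a $g\times N$ matrix $B_i$ of the form

$$(B_ic)(b)=\sum_{j:\ \beta_i(j)=b}\xi_i(j)\,c_j,\qquad |\xi_i(j)|=1,$$

where the map $\beta_i$ splits the coordinates into $g$ *bins* of size $n$. The projection onto this row space is $P_i=B_i^HB_i/n$. Its entries have modulus at most $1/n$, its columns have unit $\ell_1$ norm, and $\|B_ic\|_2^2=n\|A_{G_i}c\|_2^2$. For a Fourier matrix, every coset of a subgroup of frequencies is an aliasing group.

When all groups are aliasing, we define the *collision probability*

$$\rho=\max_{j\ne j'}\ \frac1n\,\#\{i:\beta_i(j)=\beta_i(j')\}.$$

This quantity is independent of the support and can be computed by counting.

We will use the following *line grouping*. Let $\mathbb F$ be a field with $g$ elements and $\psi$ a nontrivial additive character. Let $Q$ be a $D\times D$ matrix with no eigenvalue in $\mathbb F$, where $D\ge2$. Take the Fourier matrix $N^{-1/2}\psi(\omega\cdot x)$ on $\mathbb F\times\mathbb F^D$, with groups

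$$G_i=\{(\tau,\ i+\tau Qi):\tau\in\mathbb F\},\qquad i\in\mathbb F^D. \tag{2}$$

These lines partition the frequencies, because $I+\tau Q$ is invertible for every $\tau$. Here $\beta_i(a,b)=a+(Qi)\cdot b$ and $\xi_i(a,b)=\psi(i\cdot b)$. Since $Q$ is invertible, $\rho=1/g$.

## III. Performance Analysis for Uniform Recovery

### A. Performance Metric

For $0<\varepsilon\le1$, we say that $\Phi$ recovers $c$ *with margin* $\varepsilon$ if

$$\|c+h\|_1\ge\|c\|_1+\varepsilon\|h\|_1\qquad\text{for all }h\in\ker\Phi.$$

In that case $c$ is the unique solution of (1). Let $T$ be the support of $c$ and $z$ its vector of signs. By convexity, the condition is equivalent to

$$L_c(h):=\operatorname{Re}\langle z,h_T\rangle+\|h_{T^c}\|_1\ge\varepsilon\|h\|_1\qquad\text{for all }h\in\ker\Phi. \tag{3}$$

The function $L_c$ is 1-Lipschitz in $\ell_1$ and satisfies $L_c(h)\ge\|h\|_1-2\|h_T\|_1$.

If all $K$-sparse vectors are recovered with margin $\varepsilon$, then $\|h_{T^c}\|_1-\|h_T\|_1\ge\varepsilon\|h\|_1$ on the kernel whenever $|T|\le K$. This is the stable null space property. It gives $\|\hat c-c\|_1\le2\sigma_K(c)/\varepsilon$ for every $c$.

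### B. Recovery Guarantees

**Theorem 1.** *Let $\Phi$ be a random $M_0\times N$ matrix with an arbitrary distribution. Suppose that each fixed $K$-sparse vector is recovered with margin $\varepsilon$ with probability at least $1/2$. Stack $R$ independent copies of $\Phi$, where*

$$R\ge\mathrm{Const}\cdot\left(\varepsilon^{-2}M_0^{2/3}\log N+\log(1/\delta)\right). \tag{4}$$

*Then, with probability at least $1-\delta$, the stacked matrix recovers all $K$-sparse vectors with margin $\varepsilon/2$.*

The theorem assumes no incoherence, isotropy or moment bound, and the rows of $\Phi$ may be arbitrarily dependent. For grouped measurements, let $\Phi$ consist of $M_0/g$ random groups. Additional groups can only shrink the kernel, so the conclusion holds for a uniform selection of $\min(RM_0/g,n)$ groups.

For comparison, a union bound over supports and signs gives $R=O(K\log(N/\varepsilon))$. At constant margin, (4) is smaller whenever $M_0\ll K^{3/2}$. In particular, for any scheme with no nonuniform penalty, the uniform bound drops from $K^2$ to $K^{5/3}$ measurements, up to logarithms.

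*Proof.* The main step, proven in Appendix A, is that a short random sketch of a vector reveals whether it lies in a kernel or far from it.

**Lemma 1.** *Let $0<\eta\le1$. There is a finite set $\mathcal S$ with $\log|\mathcal S|\le\mathrm{Const}\cdot\eta^{-2}M_0^{2/3}\log N$, a test $\chi(\Phi,S)\in\{0,1\}$, and, for each $h$ with $\|h\|_1=1$, a random element $S_h\in\mathcal S$ whose law depends only on $h$, such that for every $M_0\times N$ matrix $\Phi$:*

1. *if $\Phi h=0$, then $\mathbb E\,\chi(\Phi,S_h)\le1/20$;*
2. *if the $\ell_1$ distance from $h$ to $\ker\Phi$ exceeds $\eta$, then $\mathbb E\,\chi(\Phi,S_h)\ge19/20$.*

Set $\eta=\varepsilon/4$. By Hoeffding's inequality, with probability at least $1-|\mathcal S|e^{-R/50}\ge1-\delta$, the copies $\Phi_1,\dots,\Phi_R$ satisfy

$$\mathbb E_\Phi\,\chi(\Phi,S)\le\frac1R\sum_{r=1}^R\chi(\Phi_r,S)+\frac1{10}\qquad\text{for all }S\in\mathcal S. \tag{5}$$

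Fix such copies, a $K$-sparse vector $c$, and a vector $h$ in their common kernel with $\|h\|_1=1$. Let $p$ be the probability that $h$ is farther than $\eta$ from the kernel of a fresh copy $\Phi$. Averaging (5) over $S=S_h$ gives $19p/20\le3/20$, so $p<1/2$.

Hence some realization of $\Phi$ both recovers $c$ with margin $\varepsilon$ and has a kernel vector $h'$ with $\|h-h'\|_1\le\eta$. It follows that

$$L_c(h)\ge L_c(h')-\eta\ge\varepsilon(1-\eta)-\eta\ge\varepsilon/2.$$

By (3), this proves the theorem. ∎

### C. Limits on Uniform Recovery

The factor $M_0^{2/3}$ in (4) cannot be replaced by any power of $\log N$, even within the model of [1].

**Theorem 2.** *For infinitely many $N$ there exist a sparsity $K$, a unitary matrix $A$ with $\mu(A)\le\mathrm{Const}\sqrt{\log N/N}$, and a partition of its rows into groups of size $g\le\mathrm{Const}\cdot K\log N$, with the following properties.*

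*(a) Fix $T$ with $|T|\le K$ and select $m\ge\mathrm{Const}\cdot\log(N/\delta)$ random groups. With probability at least $1-\delta$, every vector supported on $T$ is recovered with margin $1/2$.*

*(b) For every union $\Omega$ of at most $2^{\sqrt{\log_2N}/11}$ groups, there are a nonzero $K$-sparse vector $c$ and a vector $c'$ such that $A_\Omega c'=A_\Omega c$ and $\|c'\|_1\le\|c\|_1/2$.*

The construction uses the decoding of polynomials along lines, which underlies locally decodable codes [15], [16]. Each group is assigned a direction and a leading coefficient. It confuses the graph of a polynomial with a vector of much smaller $\ell_1$ norm whenever the polynomial has that coefficient in that direction. A fixed polynomial rarely matches a random group, but interpolation produces one that matches many given groups at once.

*Proof.* Let $t$ be a large integer, and set

$$m_\star=2^t,\qquad\lambda=m_\star^3,\qquad q=m_\star^7,\qquad K=q^{t+1}.$$

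Let $g_0$ be the least power of two above $C_0Kt^2$, where $C_0$ is a large constant. Put $n=g_0^{16}$, $g=2g_0$ and $N=ng$. Then $\log_2N=(119+o(1))t^2$. Thus $g\le\mathrm{Const}\cdot K\log N$ and $m_\star\ge2^{\sqrt{\log_2N}/11}$.

Write vectors as $h=(h_1,h_2)$, with halves of length $N/2$. Identify $q^{t+3}$ coordinates of the first half with the tuples

$$(y,u,p,a)\in\mathbb F_q\times\mathbb F_q\times\mathbb F_q^t\times\mathbb F_q.$$

We call $y$ the *block* of the coordinate. A *label* is a pair $(d,\alpha)\in\mathbb F_q^t\times\mathbb F_q$. An *atom* with block $y$ and label $(d,\alpha)$ is $\lambda/q$ times the indicator of a curve

$$\{(y,\ u,\ p+ud,\ \alpha u^t+r(u)):u\in\mathbb F_q\}, \tag{6}$$

where $p\in\mathbb F_q^t$ and $r$ is a polynomial of degree less than $t$. There are $q^{2t}$ atoms for each block and label. Each has $\ell_1$ norm $\lambda$ and $\ell_2$ norm $\lambda/\sqrt q\le1$.

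We use four lemmas, proven in Appendices B–E.

**Lemma 2.** *For each block $y$, the $n$ group indices can be split into $g_0^4$ classes of equal size, and the classes labeled using each label equally often, so that the following holds. For every set $\mathcal I$ of $m_\star$ indices, there is a block in which these indices lie in distinct classes and their labels $(d_i,\alpha_i)$ satisfy $f(d_i)=\alpha_i$ for a single polynomial $f$ of degree at most $t$.*

Give each class $q^{2t}$ coordinates of its own in the second half, one for each atom with its block and label. Denote by $w_j$ the atom attached to coordinate $j$. A group *owns* the coordinates and atoms of the classes to which it belongs. Each group owns $q^{2t+1}\le g_0^2$ coordinates, and at most $g_0^6$ coordinates are used in total. Define

$$D_ib=\sum_{j\text{ owned by }i}b_jw_j.$$

Let $A_2$ be the Fourier matrix of order $N/2$ with the line grouping (2), where $|\mathbb F|=g_0$ and $D=16$. Write $A_{2,i}$ for its $i$th group of rows and $P_i$ for the corresponding projection.

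**Lemma 3.** *There are an orthogonal matrix $A_1$ of order $N/2$ with row groups $A_{1,i}$ of size $g_0$, signs $s_i=\pm1$, and a unitary matrix $A$ with the following properties.*

1. *For every $h$ there are vectors $e_1,e_2$, each of $\ell_1$ norm at most $\|h\|_1/g_0$, such that for all $i$,*
$$A_{G_i}h=\Big(A_{1,i}\big(h_1+s_iD_i(h_2+e_1)\big),\ \ A_{2,i}(h_2+e_2)\Big). \tag{7}$$
2. *Let $v$ be a combination of atoms and coordinate vectors whose coefficients have $\ell_1$ norm at most one. Then $\|A_1v\|_\infty\le\mu_0:=\mathrm{Const}\sqrt{\log N/N}$. If also $A_{1,i}v=0$ for some $i$, then $\|v\|_2\le1/(200\sqrt K)$.*

**Lemma 4.** *Let $T_1$ be a set of at most $K$ coordinates in the first half. There are subsets $T^i\subseteq T_1$ such that every atom owned by group $i$ has $\ell_1$ mass at most $1/100$ on $T^i$, and each element of $T_1$ lies in $T^i$ for at least $4/5$ of the indices $i$.*

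**Lemma 5.** *Consider any partition into aliasing groups, and fix $T$ with $|T|\rho\le1/200$. If $m\ge\mathrm{Const}\cdot\log(N/\delta)$ groups are selected at random, then with probability at least $1-\delta$ every kernel vector satisfies $\|h_T\|_1\le\|h\|_1/100$.*

We may assume that $\mu_0$ also bounds the entries of $A_2$. Applying (7) to coordinate vectors then gives $\mu(A)\le2\mu_0$.

*Proof of (a).* Split $T$ into its parts $T_1$ and $T_2$ in the two halves. With probability at least $1-\delta$, the conclusion of Lemma 5 holds for $A_2$ and $T_2$, and every element of $T_1$ lies in $T^i$ for at least half of the selected groups. The second event follows from Lemma 4, Hoeffding's inequality and a union bound.

Let $A_\Omega h=0$ and $\|h\|_1=1$. By (7), the vector $h_2+e_2$ is annihilated by the selected groups of $A_2$. Therefore

$$\|(h_2)_{T_2}\|_1\le0.01+2/g_0.$$

For each selected $i$, the vector $v_i=h_1+s_iD_i(h_2+e_1)$ satisfies $A_{1,i}v_i=0$, and its coefficients have $\ell_1$ norm at most two. Lemmas 3 and 4 give

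$$\|(h_1)_{T^i}\|_1\le\sqrt K\,\|v_i\|_2+0.01\,\|h_2+e_1\|_1\le0.03.$$

Averaging over the selected groups yields $\|(h_1)_{T_1}\|_1\le0.06$. Thus $\|h_T\|_1\le1/4$, which gives margin $1/2$ by (3).

*Proof of (b).* Enlarge the selection to a set $\mathcal I$ of exactly $m_\star$ groups, and take the block $y$ and polynomial $f$ from Lemma 2. Let $F(u,p)$ be the homogeneous polynomial of degree $t$ with $F(1,p)=f(p)$. Let $x$ be the indicator of the $K$ tuples $(y,u,p,F(u,p))$.

For $i\in\mathcal I$, the coefficient of $u^t$ in $F(u,p+ud_i)$ is $f(d_i)=\alpha_i$. Hence $x$ is $q/\lambda$ times a sum of $q^t$ atoms owned by $i$, one for each $p$. Define $b$ by placing $-s_iq/\lambda$ on the corresponding coordinates, for every $i\in\mathcal I$. The classes are distinct, so

$$x+s_iD_ib=0\quad(i\in\mathcal I),\qquad\|b\|_1=m_\star K/\lambda=K/m_\star^2.$$

Put $P=\sum_{i\in\mathcal I}P_i$ and $h^0=(x,\ b-Pb)$. Then

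$$\|b-Pb\|_1\le(m_\star+1)K/m_\star^2,\qquad\|h^0\|_1\le2K.$$

For $i\in\mathcal I$, equation (7) becomes

$$A_{G_i}h^0=\big(s_iA_{1,i}D_i(e_1-Pb),\ A_{2,i}e_2\big).$$

The $\ell_1$ mass of $Pb$ on the coordinates owned by $i$ is at most $g_0^2m_\star\|b\|_1/n\le K/g_0$. Every entry of $A_\Omega h^0$ therefore has modulus at most $3K\mu_0/g_0$. Consequently,

$$\|A_\Omega^HA_\Omega h^0\|_1\le\sqrt{Nm_\star g}\cdot\frac{3K\mu_0}{g_0}\le\mathrm{Const}\cdot K\sqrt{\frac{m_\star\log N}{g_0}}=o(K/m_\star).$$

The vector $h=h^0-A_\Omega^HA_\Omega h^0$ lies in $\ker A_\Omega$. Take $c=(x,0)$ and $c'=c-h$. These have the same measurements, while $\|c\|_1=K$ and $\|c'\|_1\le2K/m_\star$. ∎

## IV. A Square-Root Law for Aliasing Groups

For independent measurements, the uniform theory also controls the $\ell_2$ error for approximately sparse signals and noisy data. For aliasing groups, we can determine the cost of this stronger guarantee up to a factor $\log N$.

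**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following holds for every partition into aliasing groups with $K\rho\le c_0$.*

*(a) Each fixed $K$-sparse vector is recovered from $\mathrm{Const}\cdot\log(N/\delta)$ random groups with probability at least $1-\delta$.*

*(b) Select $m\ge\mathrm{Const}\cdot(\sqrt K\log N+\log(1/\delta))$ random groups. With probability at least $1-\delta$, for every $c$ and every $y$ with $\|y-A_\Omega c\|_2\le\zeta$, each minimizer $\hat c$ of $\|c'\|_1$ subject to $\|y-A_\Omega c'\|_2\le\zeta$ satisfies*

$$\|\hat c-c\|_2\le\frac{\sigma_K(c)}{\sqrt K}+24\sqrt{N/M}\,\zeta. \tag{8}$$

*(c) Suppose that some $m\le n/2$ groups and some decoder achieve $\ell_2$ error at most $C\sigma_K(c)/\sqrt K$ for all $c$ from noiseless data. Then $m+1\ge\sqrt K/(\sqrt2\,C)$.*

For the line grouping with $K=\lfloor c_0g\rfloor$, one signal needs $O(K\log N)$ measurements. The uniform guarantee (8) needs order $\sqrt g\,K$, up to a logarithm. Thus $\sqrt g$, the smallest value of the penalty in [1], is the true price of (8) for these groups.

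*Proof.* Part (a) follows from Lemma 5.

Part (b) uses a birthday argument. Related subsampling arguments give square-root laws for locally decodable codes [16] and for list recovery of randomly punctured codes [17].

Put $s=200\sqrt K$. Say that a set $S$ *collides* in a group if two of its elements share a bin. If $|S|\le10s$, it collides in at most a fraction $50s^2\rho\le1/20$ of all groups. By Hoeffding's inequality and a union bound, with probability at least $1-(N+1)^{10s}e^{-m/200}\ge1-\delta$, every such set collides in at most $m/10$ selected groups. We claim that on this event

$$\|h\|_2\le\max\left\{\frac{50\|h\|_1}{s},\ 6\sqrt{N/M}\,\|A_\Omega h\|_2\right\}\qquad\text{for all }h. \tag{9}$$

Suppose that $h$ violates (9), with $\|h\|_1=1$. The average of $\|B_ih\|_2^2$ over the selected groups is $(N/M)\|A_\Omega h\|_2^2$. Hence at least half of them satisfy $\|B_ih\|_2^2\le\|h\|_2^2/18$. Fix one such group.

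Let $p_b$ be the $\ell_1$ mass of $h$ in bin $b$. Call the bin *balanced* if no entry has modulus above $2p_b/3$. An unbalanced bin has $|(B_ih)(b)|\ge p_b/3$. Since $\sum_bp_b^2\ge\|h\|_2^2$, we obtain

$$\sum_{b\text{ balanced}}p_b^2\ge\|h\|_2^2/2\ge1250/s^2.$$

Each balanced bin can be split into two parts of mass at least $p_b/3$.

Include each coordinate $j$ in a random set $S$ independently, with probability $1-e^{-s|h_j|}$. This set meets both parts of a balanced bin with probability at least $(1-e^{-sp_b/3})^2$. If some balanced bin has $sp_b\ge15$, this probability exceeds $0.9$. Otherwise it is at least $s^2p_b^2/324$ for each balanced bin, and the probability of no collision is at most $e^{-1250/324}<0.1$.

Also, $\mathbb E|S|\le s$, so $|S|\le10s$ with probability at least $0.9$. Averaging over the groups shows that some set of size at most $10s$ collides in at least $0.4m$ selected groups. This contradiction proves (9).

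For $h=\hat c-c$, minimality gives $\|h\|_1\le2\sqrt K\|h\|_2+2\sigma_K(c)$, and feasibility gives $\|A_\Omega h\|_2\le2\zeta$. Substituting into (9) and rearranging proves (8).

For (c), we exhibit a compressible kernel vector, as was done for sparse random matrices in [18]. Let $e$ be a coordinate vector and $h=e-\sum_iP_ie$, with the sum over the selected groups. Then $A_\Omega h=0$, $\|h\|_2^2=1-m/n\ge1/2$ and $\|h\|_1\le m+1$. The decoder must map zero data to zero, so $\|h\|_2\le C\|h\|_1/\sqrt K$. ∎

The proof also covers the $p+1$ radial lines of $\mathbb Z_p^2$, for $p$ prime, where $\rho=1/(p+1)$. These lines share the origin, which we count once in each line. In (c), the projection becomes $\sum_iP_i-(m-1)P_0$, with $P_0$ the projection onto constants, and $m+1$ becomes $2m$. Hence, for $K\le c_0p$, order $\sqrt K$ radial lines are necessary and, up to a logarithm, sufficient for (8).

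## V. Conclusions and Future Work

We have shown that uniform and nonuniform recovery from grouped incoherent measurements can differ by more than any polylogarithmic factor. An accurate penalty for individual supports therefore need not predict the performance of a fixed pattern on all signals. In the other direction, stable nonuniform recovery always implies uniform recovery at a cost of $O(M_0^{2/3}\log N)$.

The general upper and lower bounds do not match, and we do not know whether the worst-case cost of exact recovery is a fixed power of $M_0$. The basis in Theorem 2 is constructed for the purpose, and it is open whether a Fourier matrix can behave in the same way. Theorem 1 does not treat measurement noise. Finally, the lines in Section IV are those of a finite geometry, so Euclidean MRI trajectories require a separate analysis.

## Appendix A: Proof of Lemma 1

The sketch is a random sample of coordinates, as in Maurey's empirical method (see [4]). The test is a regularized version of the inner-product statistic used in high-dimensional mean testing [14].

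*The sketch.* Let $s=\lceil C_1\eta^{-2}M_0^{2/3}\rceil$, with $C_1$ a large constant. By separating the positive and negative real and imaginary parts, write

$$h_j=\sum_{\omega^4=1}\omega\,a_{j,\omega},\qquad a_{j,\omega}\ge0,\qquad\sum_{j,\omega}a_{j,\omega}\le2.$$

Draw the symbol $(j,\omega)$ with probability $a_{j,\omega}/2$, and a blank with the remaining probability. The sketch $S_h$ consists of $3s$ independent symbols, so $|\mathcal S|=(4N+1)^{3s}$.

*Normalization.* If $\Phi=0$, set $\chi=0$. Otherwise, delete dependent rows, leaving $r\le M_0$ rows. Following Kiefer and Wolfowitz [13], choose a probability vector $\nu$ that maximizes $\det\sum_j\nu_j\phi_j\phi_j^H$, where $\phi_j$ are the columns. Multiplying $\Phi$ on the left by an invertible matrix preserves its kernel, so we may assume

$$\sum_j\nu_j\phi_j\phi_j^H=I.$$

The derivative of the log-determinant from $\nu$ toward the point mass at $j$ is $\|\phi_j\|_2^2-r$. Optimality therefore gives $\|\phi_j\|_2^2\le M_0$.

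*The test.* Map $(j,\omega)$ to $X=2\omega\phi_j$ and the blank to $X=0$. This produces independent vectors $X_1,\dots,X_{3s}$ with mean $y=\Phi h$ and squared norm at most $L=4M_0$. Define

$$\Sigma=\mathbb E\,XX^H,\qquad W_k=I+\frac1s\sum_{l\le k}X_lX_l^H,\qquad W=W_s.$$

Let $Y$ and $Y'$ be the averages of the second and third batches of $s$ vectors. Put $Z=Y^HW^{-1}Y'$, and set $\chi=1$ exactly when $\operatorname{Re}Z>\eta^2/10$. The test depends only on $\Phi$ and the sketch.

*The mean.* Given $W$, the mean of $Z$ is $\theta=y^HW^{-1}y$. If $\Phi h=0$, then $\theta=0$.

If $h$ is farther than $\eta$ from $\ker\Phi$, duality provides $u$ with $|u^Hy|>\eta$ and $|u^H\phi_j|\le1$ for all $j$. Then $\|u\|_2^2=\sum_j\nu_j|u^H\phi_j|^2\le1$ and $|u^HX_l|\le2$, so $u^HWu\le5$. The Cauchy–Schwarz inequality gives

$$\theta\ge\frac{|u^Hy|^2}{u^HWu}\ge\frac{\eta^2}{5}. \tag{10}$$

*The variance.* Let $F_k=\|\Sigma^{1/2}W_k^{-1}\Sigma^{1/2}\|_F$ and $F=F_s$, where $\|\cdot\|_F$ is the Frobenius norm. Given $W$, the vectors $W^{-1/2}(Y-y)$ and $W^{-1/2}(Y'-y)$ are independent and centered. Their covariance is dominated by $W^{-1/2}\Sigma W^{-1/2}/s$, whose Frobenius norm is $F/s$. Expanding $Z-\theta$ into two linear terms and one bilinear term, which are uncorrelated, gives

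$$\mathbb E\big[\,|Z-\theta|^2\mid W\big]\le\frac{2\theta F}{s}+\frac{F^2}{s^2}. \tag{11}$$

It remains to show that the first batch makes $F$ small. With $X=X_{k+1}$, the Sherman–Morrison formula gives

$$\operatorname{tr}(\Sigma W_k^{-1})-\operatorname{tr}(\Sigma W_{k+1}^{-1})=\frac{X^HW_k^{-1}\Sigma W_k^{-1}X}{s+X^HW_k^{-1}X}.$$

The denominator is at most $s+L$, and the conditional mean of the numerator is $F_k^2$. The sequence $F_k$ is nonincreasing, because the positive semidefinite matrices defining it decrease. Summing over $0\le k<s$ and using $\operatorname{tr}\Sigma\le L$, we obtain $s\,\mathbb EF^2\le L(s+L)$. Hence

$$\frac{\mathbb EF^2}{s^2}\le\frac L{s^2}+\frac{L^2}{s^3}\le\left(\frac4{C_1^2}+\frac{16}{C_1^3}\right)\eta^4.$$

For $C_1$ large, Markov's inequality gives $F/s\le\eta^2/2000$ with probability at least $39/40$.

On this event, apply Chebyshev's inequality with (11). If $\theta=0$, then $|Z|>\eta^2/10$ has conditional probability less than $1/40$. If (10) holds, then $|Z-\theta|\ge\theta/2$ has conditional probability at most $40/2000+100/2000^2<1/40$. In both cases the test errs with probability at most $1/20$. ∎

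## Appendix B: Proof of Lemma 2

The required divisibilities hold because $q$ and $g_0$ are powers of two. Fix the labels of the classes, and choose the partition uniformly at random, independently for each block.

Fix $\mathcal I$ and a block, and reveal the directions $d_i$, $i\in\mathcal I$, one at a time. Each value has conditional probability at most $(n/q^t)/(n-m_\star)\le2q^{-t}$. At each step, fewer than $2^t$ directions have been revealed, so some nonzero multilinear polynomial in $t$ variables vanishes on all of them. By the Schwartz–Zippel lemma, it vanishes on the next direction with probability at most $2t/q$.

With probability at least $1-2m_\star t/q\ge1/2$, this never occurs. The directions are then distinct, and the polynomials form a triangular system that interpolates arbitrary values $\alpha_i$. All $q$ blocks fail with probability at most $2^{-q}$. Since $n^{m_\star}2^{-q}<1$, some choice of partitions works for every $\mathcal I$. ∎

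## Appendix C: Proof of Lemma 3

Let $A_1$ be a Haar-distributed real orthogonal matrix. There are at most $N$ atoms and coordinate vectors in the first half, all of $\ell_2$ norm at most one. Concentration on the sphere and a union bound give $\|A_1w\|_\infty\le\mu_0$ for all of them, with probability tending to one.

We also use the following consequence of Gordon's escape theorem [19]. Let $\mathcal K$ be the symmetric convex hull of at most $N$ real vectors of norm at most one. A uniformly random subspace of codimension $g_0$ meets $\mathcal K$ only inside the ball of radius $\mathrm{Const}\sqrt{\log N/g_0}$, except with probability $\mathrm{Const}\cdot e^{-g_0/\mathrm{Const}}$.

Apply this to each $\ker A_{1,i}$, and to the real and imaginary parts of $v$ separately. A union bound over the $n$ groups gives property 2 when $C_0$ is large. Fix such a matrix $A_1$.

Let $\Pi_i=A_{1,i}^HA_{1,i}$, and define

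$$E=\sum_is_i\Pi_iD_i,\qquad\Gamma=E^HE=\sum_iD_i^H\Pi_iD_i.$$

For atoms or coordinate vectors $w,w'$, we have

$$|\langle w,\Pi_iw'\rangle|\le g_0\mu_0^2\le\mathrm{Const}\cdot\log N/n.$$

By Hoeffding's inequality, some choice of signs makes every entry of $E$ at most $\mathrm{Const}\cdot(\log N)^{3/2}/\sqrt n$ in modulus. The matrix $E$ has at most $g_0^6$ nonzero columns. Also, each used coordinate has $n/g_0^4$ owners, and each owner owns at most $g_0^2$ coordinates. Therefore

$$\|E^H\|_{1\to1}\le\frac{\mathrm{Const}\cdot(\log N)^{3/2}}{g_0^2}\le\frac1{g_0},\qquad\|\Gamma\|_{1\to1}\le\frac{\mathrm{Const}\cdot\log N}{g_0^2}\le\frac1{g_0}.$$

Since $\Gamma$ is Hermitian, $\|E\|_{2\to2}^2\le\|\Gamma\|_{1\to1}<1$. The standard dilation

$$U=\begin{pmatrix}(I-EE^H)^{1/2}&E\\-E^H&(I-\Gamma)^{1/2}\end{pmatrix}$$

is then unitary. Set $A=(A_1\oplus A_2)U$, with $G_i$ consisting of the $i$th groups of both halves.

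Write $\sqrt{1-x}=1-x\varphi(x)$. The power series of $\varphi$ has nonnegative coefficients that sum to one, so $\|\varphi(\Gamma)\|_{1\to1}\le1$. Moreover, $(I-EE^H)^{1/2}=I-E\varphi(\Gamma)E^H$. It follows that $Uh=(h_1+E(h_2+e_1),\ h_2+e_2)$, where

$$e_1=-\varphi(\Gamma)E^Hh_1,\qquad e_2=-E^Hh_1-\Gamma\varphi(\Gamma)h_2.$$

Both vectors have $\ell_1$ norm at most $\|h\|_1/g_0$. Finally, $A_{1,i}E=s_iA_{1,i}D_i$, which gives (7). ∎

## Appendix D: Proof of Lemma 4

Fix a group $i$ and a block $y$ in which its label is $(d,\alpha)$. The coordinates of this block are partitioned into the *strips*

$$\{(y,u,p+ud,a):u,a\in\mathbb F_q\},\qquad p\in\mathbb F_q^t.$$

Each curve (6) lies in one strip. Call a strip *bad* if one of its curves with label $(d,\alpha)$ contains more than $q/(100\lambda)$ elements of $T_1$. Obtain $T^i$ from $T_1$ by removing the bad strips of every block. Each atom owned by $i$ then has mass at most $1/100$ on $T^i$.

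Coordinates outside the blocks are never removed. Fix $k=(y,u,p,a)\in T_1$ and choose $i$ uniformly, so that $(d,\alpha)$ is uniform. The strip through $k$ depends only on $d$. It contains at most $q$ elements of $T_1$ with the same value of $u$. An element with a different value lies in it with probability at most $q^{-t}$, so the expected number of these is at most $Kq^{-t}=q$. With probability at least $9/10$, the strip therefore contains at most $11q$ elements of $T_1$.

Suppose that $2200\lambda$ values of $\alpha$ made such a strip bad, and choose one offending curve for each. Two of these curves share at most $t$ points. For large $t$, their union would contain more than

$$22q-t(2200\lambda)^2/2>11q$$

elements of $T_1$, because $t\lambda^2/q=t2^{-t}\to0$. This is impossible. Hence $k$ is removed with probability at most $1/10+2200\lambda/q\le1/5$. ∎

## Appendix E: Proof of Lemma 5

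This is the usual isolation argument for sparse sketches (cf. [20]). A coordinate $j$ shares a bin with $T\setminus\{j\}$ in at most a fraction $|T|\rho\le1/200$ of the groups. With probability at least $1-\delta$, every $j$ does so in at most $m/100$ selected groups.

Let $h$ be a kernel vector. If $k$ is the only element of $T$ in its bin in a selected group, then $|h_k|$ is at most the mass of $h_{T^c}$ in that bin. Summing over all such pairs of an element and a group gives

$$0.99\,m\,\|h_T\|_1\le0.01\,m\,\|h_{T^c}\|_1,$$

which is the claim. ∎
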